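# Learning Restricted Subsequence Languages: Every Large Class over a Fixed Alphabet Simulates Boolean Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A string $w$ determines the subsequence language $L(w)$, which consists of the strings having $w$ as a subsequence. We ask whether these languages become learnable from random examples when $w$ is taken from a restricted set $P$. Our main theorem says that, over a fixed alphabet, *any* set of at least $2^{C\,16^D\log^2 n}$ strings of length at most $n$ simulates every Boolean formula of depth $D$. Here $C$ depends only on the alphabet.

Let $P_n$ be the set of strings in $P$ of length at most $n$. It follows that the restricted class has quasi-polynomial statistical query complexity if and only if $|P_n|$ is quasi-polynomially bounded. If $\mathrm{NC}^1$ contains pseudorandom functions secure against polynomial-size circuits, then each polynomial-time algorithm, whatever its hypotheses, learns only $2^{n^{o(1)}}$ strings of length at most $n$ in the distribution-free PAC model. Subexponential security lowers this number to $2^{\mathrm{polylog}\,n}$. In contrast, $O(\log|P_n|+\log n)$ membership queries always suffice.

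## 1 Introduction

Let $L(w)$ be the set of supersequences of a string $w$, which we call its base. For a set $P$ of strings, let $\mathcal S[P]$ be the class of languages $L(w)$ with $w\in P$, and let $\mathcal S^*[P]$ be the class of their finite unions. We write $\mathcal S$ and $\mathcal S^*$ when all bases are allowed, and $P_n$ for the set of strings in $P$ of length at most $n$.

Matsumoto and Shinohara [10] showed that membership queries suffice to identify a language in $\mathcal S$, and that PAC learning $\mathcal S^*$ is at least as hard as learning DNF. Angluin, Aspnes, Eisenstat and Kontorovich [2] proved that $\mathcal S$ itself is hard for arbitrary hypotheses, under cryptographic assumptions and over a sufficiently large alphabet. The hardness can be avoided by allowing queries [10, 11], or by restricting the distribution of the examples [2, 7].

A third approach is to restrict the bases. It looks promising, because the known reductions use bases of a very special form. Moreover, hard classes usually have large easy parts: DNF, for example, contains the $3^n$ conjunctions. One might hope that typical bases are easy, or that some structural condition singles out a rich learnable class.

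We show that over a fixed alphabet no such condition exists, unconditionally for statistical queries and under cryptographic assumptions for general algorithms. *Up to quasi-polynomial bounds, a class of subsequence languages is learnable under all distributions only if it is small enough to be searched exhaustively.*

In Section 3, we give two simple upper bounds. The class $\mathcal S^*[P_n]$ is learnable with $|P_n|$ statistical queries, and $\mathcal S[P_n]$ with $O(\log|P_n|+\log n)$ membership queries.

In Section 4, we prove that every large set of bases simulates Boolean formulas (Theorem 3). Nothing is assumed about the set except its cardinality. This has three consequences.

1. If $|P_n|\ge 2^{n^\delta}$ for some $\delta>0$ and all large $n$, then learning Boolean formulas reduces nonuniformly to learning $\mathcal S[P]$.
2. An algorithm making polynomially many statistical queries of inverse polynomial tolerance learns only $2^{\mathrm{polylog}\,n}$ bases of length at most $n$.
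3. If $\mathrm{NC}^1$ contains pseudorandom functions secure against polynomial-size circuits, then a polynomial-time PAC algorithm learns only $2^{n^{o(1)}}$ such bases. For context-free $P$, polynomial-time learnability is then equivalent to polynomial growth of $|P_n|$.

As usual in the PAC model, learning a base means succeeding under every distribution. Our hard distribution depends on the set of bases.

The closest earlier work is [2], where the reduction is free to design its bases. Angluin, Eisenstat, Kontorovich and Reyzin [3] proved statistical query lower bounds for random DNF formulas, decision trees and automata. Our bounds apply to every large set of targets, including sets of exponentially small density. Evaluating formulas by order-preserving maps goes back to the planar branching programs of Barrington, Lu, Miltersen and Skyum [4]. The new points here are that two prescribed values of each map suffice, and that every large set of strings supplies these values.

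## 2 Preliminaries

We fix an alphabet $\Sigma$ with $d\ge2$ letters. Constants in $O(\cdot)$ may depend on $d$. Logarithms are binary, $n\ge2$ bounds the length of a base, and $\lambda=\lceil\log(n+1)\rceil$. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

We write $w\le x$ if $w$ is a subsequence of $x$, and $|w|_a$ for the number of occurrences of $a$ in $w$. Let $G_a$ be a list of the letters other than $a$, repeated $n$ times. Every string of length at most $n$ that avoids $a$ is a subsequence of $G_a$. Define $G_{ab}$ in the same way from the letters other than $a$ and $b$. It is empty if $d=2$.

Let $\mathcal D$ be a distribution on strings, and let $c(x)\in\{0,1\}$ indicate membership in the target. We consider three oracles.

1. The *example oracle* [15] returns $(x,c(x))$ with $x$ drawn from $\mathcal D$.
2. The *statistical query oracle* [9] with tolerance $\tau\le1$ receives a function $\varphi$ with values in $[-1,1]$. It returns a number within $\tau$ of $\mathbf E_{x\sim\mathcal D}\,\varphi(x,c(x))$.
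3. The *membership oracle* [1] receives $x$ and returns $c(x)$.

Let $\mathcal A$ be a randomized algorithm that is given $n$. We say that $\mathcal A$ *learns* a base $w$ with $|w|\le n$ if the following holds for the target $L(w)$. For every distribution on strings of length at most $2dn^2$, and all valid oracle answers, $\mathcal A$ outputs a hypothesis of error at most $1/10$ with probability at least $9/10$. Hypotheses are arbitrary, except that a time bound on $\mathcal A$ also bounds their evaluation time. A PAC learner for $\mathcal S[P]$ or $\mathcal S^*[P]$ learns every base in $P_n$ in this sense.

A *formula* is built from literals by binary $\wedge$ and $\vee$ gates. A literal has depth 0. In a formula $F(y,z)$, the variables $y$ describe a target and the variables $z$ describe an example.

A *pseudorandom function family in* $\mathrm{NC}^1$ consists of formulas $F_k(y,z)$ with $z\in\{0,1\}^k$, together with distributions on the keys $y$. The depth is at most $\kappa\log k$ for a constant $\kappa\ge1$, and keys may be preprocessed. The family is *$S$-secure* if, for all large $k$, no oracle circuit of size $S(k)$ distinguishes $F_k(y,\cdot)$ from a random function with advantage $1/2$.

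**Assumption 1.** Some such family is $S$-secure for every polynomial $S$.

**Assumption 2.** Some such family is $2^{k^\gamma}$-secure for a constant $0<\gamma\le1$.

By Naor and Reingold [12], these follow from the polynomial and the subexponential hardness, respectively, of the decisional Diffie–Hellman problem against circuits.

A set $V\subseteq\{0,1\}^X$ *shatters* $Y\subseteq X$ if every assignment to $Y$ extends to a member of $V$. We use Pajor's form of the Sauer–Shelah lemma.

**Fact 1 ([13]).** If $X$ is finite, then $V\subseteq\{0,1\}^X$ shatters at least $|V|$ subsets of $X$.

## 3 Learning algorithms for restricted classes

In this section the learner has a list of the nonempty set $P_n$. A union of subsequence languages is then a disjunction of known features, so the elimination method of Valiant [15] applies.

**Theorem 1.** The class $\mathcal S^*[P_n]$ is learnable to error $\varepsilon$ with $|P_n|$ statistical queries of tolerance $\varepsilon/(2|P_n|)$. Given the list, it is PAC learnable in time polynomial in $|P_n|$, $n$, $1/\varepsilon$ and the length of the examples.

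*Proof.* Let $\tau$ be this tolerance. For each $w\in P_n$, ask for the probability that an example is negative and lies in $L(w)$. Keep $w$ if the answer is at most $\tau$, and output the union of the kept languages. Every base of the target is kept, and each kept base adds at most $2\tau$ to the error. The queries can be answered by sampling. □

Membership queries are exponentially more economical, because they can test prefixes of the base.

**Lemma 1.** Let the target be $L(w)$ with $|w|\le n$. All the numbers $|w|_a$ can be found with $d\lambda$ membership queries. Afterwards, two queries decide whether a given nonempty string $v$ is a prefix of $w$.

*Proof.* We have $w\le(G_aa)^iG_a$ if and only if $|w|_a\le i$. Thus binary search finds $|w|_a$.

For a nonempty string $u=c_1\cdots c_k$, put $Z_u=G_{c_1}c_1G_{c_2}c_2\cdots c_{k-1}G_{c_k}$, as in [11, Lemma 3]. Then $u\not\le Z_u$. If $u\not\le w$, greedy matching of $u$ cuts $w$ into pieces avoiding $c_1,c_2,\dots$, so $w\le Z_u$. Hence the query $Z_u$ decides whether $u\le w$.

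Let $a$ be the last letter of $v$, and let $r=|w|_a-|v|_a$. If $r<0$, the answer is no. Otherwise let $v'$ be the prefix of $w$ ending at its $|v|_a$-th $a$. An embedding between strings with equally many $a$'s matches these letters in order. Therefore
$$w\le v(G_aa)^rG_a\iff v'\le v,\qquad va^r\le w\iff v\le v'.$$
Both conditions hold exactly when $v=v'$. □

```
Procedure: Search
Given: the list P_n and the membership oracle for L(w), where w ∈ P_n.
Output: the base w.
begin
  Q := the strings of P_n with the same letter counts as w;
  while |Q| > 1 do begin
    u := the longest string that is a prefix of more than half of Q;
    a := a letter such that ua is a prefix of the most members of Q;
    test whether ua is a prefix of w;
    remove from Q the strings that disagree with the answer;
  end
  output the member of Q;
end
```
Figure 1: Identifying a base in a known set

**Theorem 2.** The procedure Search in Figure 1 identifies every base in $P_n$ with at most $d\lambda+4d\log|P_n|$ membership queries.

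*Proof.* The members of $Q$ have equal lengths, so $u\notin Q$ while $|Q|>1$. The fraction of $Q$ with prefix $ua$ lies between $1/(2d)$ and $1/2$. Either answer removes at least a fraction $1/(2d)$ of $Q$. Hence there are at most $2d\log|P_n|$ rounds, and Lemma 1 gives the bound. □

## 4 Hardness results for large classes

We now simulate formulas without being allowed to design the bases. First we view a base as a bit string along which an example drives a pointer. Next we show that control of two bits at each step is enough to evaluate a formula. Finally we find the required bits in an arbitrary large set.

Fix distinct letters $a$ and $b$. Write a base as $w=u_0au_1a\cdots au_M$, where $M=|w|_a$. Its *$(a,b)$-profile* is the bit string $e(0)\cdots e(M-1)$ in which
$$e(i)=1\iff b\text{ does not occur in }u_i .$$
Our examples are built from the two strings
$$\mathsf{Step}=G_a\,a,\qquad \mathsf{Probe}=G_{ab}\,a .$$
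Consider the longest prefix of $w$ that is a subsequence of $x$, which is found by greedy matching. We say that $x$ *reaches* $i$ if this prefix is $u_0a\cdots u_{i-1}a\,u$, where $u$ is a prefix of $u_i$ containing no $b$. The empty string reaches 0.

**Lemma 2.** If $x$ reaches $i<M$, then $x\,\mathsf{Step}$ reaches $i+1$, and $x\,\mathsf{Probe}$ reaches $i+e(i)$.

*Proof.* The unmatched part of $w$ begins with $u'a$, where $u'$ is a suffix of $u_i$ containing all its $b$'s. The string $\mathsf{Step}$ matches exactly $u'a$. So does $\mathsf{Probe}$ if $u'$ contains no $b$. Otherwise the matching stops just before the first $b$ of $u'$. □

**Lemma 3.** Let $P$ be a nonempty set of strings of length at most $n$. There are distinct letters $a,b$ and a number $M\le n$ such that the set $E$ of $(a,b)$-profiles of length $M$ of members of $P$ satisfies
$$\log|E|\ge d^{-2}\log|P|-\lambda .$$

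*Proof.* Erase from $w$ all letters except $a$ and $b$. In the resulting string, $e(i)=0$ says that the $(i+1)$-st $a$ immediately follows a $b$. Thus the $(a,b)$-profile and the $(b,a)$-profile determine the first letter and all the run lengths, and hence the string.

These two-letter strings give the relative order of any two occurrences in $w$. So the $d(d-1)$ profiles determine $w$, and one of them takes at least $|P|^{1/d^2}$ values on $P$. It has at most $n+1\le2^\lambda$ possible lengths. □

A probe advances the pointer by 0 or 1, depending on bits that we mostly cannot choose. We model this as follows. A *move* is a map $r\mapsto r+\delta(r)$ on the integers, with $\delta(r)\in\{0,1\}$. Every move is nondecreasing. A *script* is a sequence of instructions, each of which constrains one move.

- $\mathrm{Push}(s,s')$, where $s\ne s'$, requires $\delta(s)=1$ and $\delta(s')=0$.
- $\mathrm{Read}(s,\ell)$, where $\ell$ is a literal of $y$, requires $\delta(s)=\ell$.
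- $\mathrm{Shift}(\ell)$, where $\ell$ is a literal of $z$, requires $\delta(r)=\ell$ for all $r$.

We call $s$ and $s'$ the *named points*. For given $y$ and $z$, a *run* starts at $r=0$ and applies, for each instruction, an arbitrary move obeying it. We write $\Pi+p$ for the script $\Pi$ with $p$ added to all named points.

The procedure in Figure 2 compiles a formula into a script and a threshold. After the first argument of a gate is evaluated, it gathers the undecided runs at a single point. It then opens a wide gap between this point and the decided runs, and evaluates the second argument.

```
Procedure: Compile(F, D)
Input: a formula F(y,z) of depth at most D.
Output: a script and a threshold.
begin
  if F is a literal of y then return (Read(0,F), 1);
  if F is a literal of z then return (Shift(F), 1);
  let F1 and F2 be the arguments of the top gate;  U := 4^(D−1);
  (Π1,θ1) := Compile(F1, D−1);  (Π2,θ2) := Compile(F2, D−1);
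  Π := Π1;
  if F = F1 ∧ F2 then begin
    for s = θ1 to U−1 do append Push(s, U);       /* gather */
    for s = U to 2U−1 do append Push(s, U−1);     /* separate */
    p := 2U;
  end else begin
    p := θ1 − 1;
    for s = 0 to p−1 do append Push(s, p);        /* gather */
    for s = p+1 to p+U do append Push(s, p);      /* separate */
  end
  append Π2 + p;
  return (Π, p + θ2);
end
```
Figure 2: Compiling a formula into a script

**Lemma 4.** Let $(\Pi,\theta)=\mathrm{Compile}(F,D)$ and $T=4^D$. Then $\Pi$ has at most $T$ instructions, its named points lie in $[0,T]$, and $1\le\theta\le T$. In every run, the final value satisfies $r\ge\theta$ if and only if $F(y,z)=1$.

*Proof.* We use induction on $D$. The claims are clear for a literal. Otherwise $\Pi$ has four parts of length at most $U$ each, its named points lie in $[0,3U]$, and $1\le\theta\le3U$. After $\Pi_1$ we have $0\le r\le U$, with $r\ge\theta_1$ exactly when $F_1$ is true.

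*Case $F=F_1\wedge F_2$.* Before $\mathrm{Push}(s,U)$, we have $s\le r\le U$ if $F_1$ is true, and $r<s$ otherwise. The move is nondecreasing, sends $s$ to $s+1$, and fixes $U$. It also raises no value by more than 1. So the same statement holds afterwards with $s+1$ in place of $s$. After the first loop, $r=U$ if $F_1$ is true, and $r\le U-1$ otherwise.

Every move of the second loop fixes $U-1$. Thus $r\le U-1$ persists if $F_1$ is false, and the last part then ends with $r\le2U-1<\theta$. If $F_1$ is true, the second loop carries $r$ to $2U=p$. The last part is then a translated run of $\Pi_2$, which ends with $r\ge\theta$ exactly when $F_2$ is true.

*Case $F=F_1\vee F_2$.* Suppose that $F_1$ is false. Before $\mathrm{Push}(s,p)$ in the first loop we have $s\le r\le p$, so this loop ends with $r=p$. The second loop fixes $p$. The last part is again a translated run of $\Pi_2$.

Suppose that $F_1$ is true. Then $r\ge p+1$ after the first loop, since $r$ never decreases. In the second loop, $\mathrm{Push}(s,p)$ turns $r\ge s$ into $r\ge s+1$. Hence the final value exceeds $p+U\ge\theta$. □

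The next lemma places a script along the members of a large set of profiles. One shattered set does not do this directly, since a Push needs two positions at a prescribed distance. We force such a pair to occur *somewhere*, make its location the same for many profiles, and then shatter a second time.

**Lemma 5.** Let $T\ge1$. Consider a script with at most $T$ instructions and named points in $[0,T]$. Let $I_1,\dots,I_K$ be its Push and Read instructions, in order. Let $E\subseteq\{0,1\}^M$, where $M\le n$ and $\log|E|\ge4T^2\lambda^2$. Then there are integers
$$0=o_0\le o_1\le\dots\le o_K<M-T$$
with the following property. For every $y$, there is $e\in E$ such that, for all $j$, the values $\delta(r)=e(o_j+r)$ for $0\le r\le T$ obey $I_j$.

*Proof.* Note that $T<M\le n$. Put $m=4T^2\lambda$. At most $(n+1)^{m-1}<2^{m\lambda}\le|E|$ sets of positions have size less than $m$. By Fact 1, $E$ shatters a set of $m$ positions.

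Put $N=2T\lambda$. Going through these positions from left to right, take blocks $X_1,\dots,X_K$ of $N$ positions each. Leave $T$ unused positions before the first block, between consecutive blocks, and after the last block. This is possible because $KN+(K+1)T\le m$.

Suppose that $I_j=\mathrm{Push}(s,s')$, and let $g=|s-s'|\le T$. Let $\beta$ be the bit required at $\min(s,s')$. Since $N>T$, the block $X_j$ contains positions $p<p'$ that are congruent modulo $g$. Prescribe
$$e(p)=\beta,\qquad e(p')=1-\beta. \tag{1}$$
Any $e$ satisfying (1) has a position $i\in\{p,p+g,\dots,p'-g\}$ with $e(i)=\beta$ and $e(i+g)=1-\beta$. Call the least such $i$ the *$j$-th site* of $e$.

Let $J$ be the set of indices of Read instructions, and let $X=\bigcup_{j\in J}X_j$. For each $v\in\{0,1\}^X$, shattering gives an $e_v\in E$ that extends $v$ and satisfies all the prescriptions (1). There are at most $n^T$ possible lists of sites. Hence there is a set $V\subseteq\{0,1\}^X$ with
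$$|V|\ge2^{N|J|}/n^T$$
such that all $e_v$ with $v\in V$ have the same sites $i_j$, for $j\notin J$.

At most $|J|\,2^{N(|J|-1)}$ subsets of $X$ miss one of the blocks $X_j$ with $j\in J$. This is less than $|V|$, because $|J|\,n^T\le n^{2T}<2^N$. By Fact 1, $V$ shatters a set meeting all these blocks. Choose from it a position $i_j\in X_j$ for each $j\in J$.

Set $o_j=i_j-\min(s,s')$ if $I_j=\mathrm{Push}(s,s')$, and $o_j=i_j-s$ if $I_j=\mathrm{Read}(s,\ell)$. In both cases $\min X_j-T\le o_j\le\max X_j$. The unused positions therefore give the stated inequalities.

Given $y$, choose $v\in V$ whose bit at $i_j$ is the value of the literal of $I_j$, for every $j\in J$. Then $e_v$ obeys the Read instructions by this choice, and the Push instructions by the definition of the sites. □

We can now prove the main theorem.

**Theorem 3.** Let $P$ be any set of strings of length at most $n$ over $d\ge2$ letters, with
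$$\log|P|\ge5d^2\,16^D\lambda^2 .$$
For every formula $F(y,z)$ of depth at most $D$, there are maps $y\mapsto w_y\in P$ and $z\mapsto x_z\in\Sigma^*$ such that, for all $y$ and $z$,
$$x_z\in L(w_y)\iff F(y,z)=1 .$$
Moreover, $|x_z|\le2dn^2$. The string $x_z$ is a concatenation of at most $2n$ fixed pieces, each of which is either always present or present exactly when one literal of $z$ is true.

*Proof.* Put $T=4^D$. Lemma 3 gives letters $a,b$ and a set $E\subseteq\{0,1\}^M$ of profiles with $\log|E|\ge4T^2\lambda^2$. Let $(\Pi,\theta)=\mathrm{Compile}(F,D)$, and take $o_0,\dots,o_K$ from Lemma 5. Let $w_y$ be a member of $P$ whose profile is the string $e$ that the lemma supplies for $y$.

Build $x_z$ by going through $\Pi$.

- For $\mathrm{Shift}(\ell)$, write $\mathsf{Step}$ if $\ell$ is true, and nothing otherwise.
- For $I_j$, write $\mathsf{Step}^{\,o_j-o_{j-1}}\,\mathsf{Probe}$.
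- At the end, write $\mathsf{Step}^{\,M-o_K-\theta}\,G_a$.

There are at most $M-\theta+T+1\le2n$ pieces, each of length at most $dn$.

After each instruction, express the position reached in $w_y$ as $o_j+r$, where $j$ counts the Push and Read instructions processed so far. By Lemmas 2 and 5, the successive values of $r$ form a run of $\Pi$. Lemma 2 applies throughout, since $r\le T$ and $o_j+T<M$. By Lemma 4, the final value satisfies $r\ge\theta$ exactly when $F(y,z)=1$.

The closing copies of $\mathsf{Step}$ bring the number of matched $a$'s to $\min(M,M+r-\theta)$. If this number is $M$, then $G_a$ matches whatever remains of $w_y$. Otherwise some $a$ stays unmatched. Thus $w_y\le x_z$ if and only if $r\ge\theta$. □

The map $z\mapsto x_z$ has circuits of size polynomial in $n$. These circuits depend on $P$, so the resulting prediction-preserving reductions [14] are nonuniform.

**Corollary 1.** Suppose that $|P_n|\ge2^{n^\delta}$ for some $\delta>0$ and all large $n$. Then there are nonuniform prediction-preserving reductions to $\mathcal S[P]$ from Boolean formulas, of polynomial size, and from the whole class $\mathcal S^*$, of quasi-polynomial size.

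*Proof.* All formulas of depth at most $D'$ in $k$ variables arise from one formula $F(y,z)$ of depth $3D'+O(\log k)$ by fixing $y$. To see this, take a complete binary tree. Replace each gate with arguments $A,B$ by $(A\wedge B)\vee(c\wedge(A\vee B))$. Replace each leaf by $\bigvee_\ell(c_\ell\wedge\ell)$, where $\ell$ ranges over the literals of $z$. Here $c$ and $c_\ell$ are new variables of $y$.

A formula of size $k$ can be balanced to depth $O(\log k)$. So Theorem 3 applies to $P_n$ with $n=k^{O(1)}$.

Now let a target in $\mathcal S^*$ have total length at most $k$, and let the examples have length at most $k$. A substring of a base is a subsequence of a segment of the example exactly when it splits into two parts that fit into the two halves of the segment. This recursion gives a formula of depth $O(\log^2k)$. So Theorem 3 applies with $n=2^{O(\log^2k)}$. □

Since $P$ is arbitrary, we may take it to be the set of all bases that a given algorithm learns. The standard arguments for parities [5, 9] and for pseudorandom functions [8, 15] then bound the size of this set.

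**Theorem 4.** Let $\mathcal A$ use only $q\ge1$ statistical queries of tolerance $\tau$ and $\mu$ membership queries, with unlimited computation. Put $\sigma=\mu+\log(q/\tau^2)+2$. Then $\mathcal A$ learns at most $2^{O(\sigma^8\log^2n)}$ bases of length at most $n$.

*Proof.* Let $P$ be the set of these bases. Choose $m=2^j$ with $\sigma\le m<2\sigma$, and suppose that $\log|P|\ge80d^2m^8\lambda^2$.

The inner product $\langle y,z\rangle$ modulo 2 on $\{0,1\}^m$ and its negation have formulas of depth $2j+1$. Apply Theorem 3 to the inner product. Let $\mathcal D$ be the distribution of $x_z$ for uniform $z$.

Write a statistical query as $\varphi(x_z,c)=f(z)+(-1)^cg(z)$, where $|g|\le1$. Its exact value for the target $L(w_y)$ is $\mathbf Ef+\hat g(y)$, where $\hat g(y)=\mathbf E[g(z)(-1)^{\langle y,z\rangle}]$. By Parseval's identity, $|\hat g(y)|>\tau$ for at most $\tau^{-2}$ values of $y$. Let the oracle answer $\mathbf Ef$ whenever this is valid.

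Fix the coins of $\mathcal A$. For each of the $2^\mu$ sequences of membership answers, consider the computation in which every statistical query receives $\mathbf Ef$. Cut it off if it exceeds the query bounds. Call $y$ *exceptional* if, in one of these computations, a statistical answer is invalid for $w_y$, or the output has error at most $1/10$ for $w_y$.

Distinct parities disagree on half of the inputs, so each output is accurate for at most one $y$. The number of exceptional $y$ is therefore at most
$$2^\mu(q/\tau^2+1)\le2^{\sigma-1}\le2^{m-1}.$$
For any other $y$, the actual computation is one of those considered, and it fails. Averaging over the coins, $\mathcal A$ fails on some $w_y$ with probability at least $1/2$. This contradicts $w_y\in P$. Hence $\log|P|<80d^2(2\sigma)^8\lambda^2$. □

**Theorem 5.** Let $\mathcal A$ run in time $t=t(n)\ge n$, using random examples and $\mu=\mu(n)$ membership queries.

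1. Under Assumption 1, if $t=n^{O(1)}$ and $\mu=O(\log n)$, then $\mathcal A$ learns at most $2^{n^{o(1)}}$ bases of length at most $n$.
2. Under Assumption 2, there is a constant $c$, independent of $\mathcal A$, such that $\mathcal A$ learns at most $2^{(\mu+\log t)^c}$ such bases for all large $n$.

*Proof.* Let $P$ be the set of bases of length at most $n$ that $\mathcal A$ learns. Suppose that
$$\log|P|\ge5d^2k^{4\kappa}\lambda^2 . \tag{2}$$
Then Theorem 3 applies to $F_k$. We build a distinguisher with an oracle $f:\{0,1\}^k\to\{0,1\}$.

Draw $t$ uniform points $z$, and form the examples $(x_z,f(z))$. Run $\mathcal A$ on them for at most $t$ steps, with the same coins, once for each sequence of $\mu$ membership answers. Test the resulting hypotheses on $R=100(\mu+1)$ further examples, again with time limit $t$. Accept if some hypothesis errs on at most a quarter of them. The circuit has size $(2^\mu tk)^{O(1)}$, and it never needs the map $y\mapsto w_y$.

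If $f=F_k(y,\cdot)$, then the examples are labelled by $L(w_y)$, and one answer sequence is correct. Its hypothesis has error at most $1/10$ with probability at least $9/10$. By Hoeffding's inequality, the test then accepts with probability at least $0.98$.

If $f$ is random and all sampled points are distinct, then the test labels are independent of the hypotheses. The acceptance probability is thus at most $2^\mu e^{-R/8}+(t+R)^22^{-k}$. So the advantage exceeds $1/2$ whenever $(t+R)^2\le2^k/10$. The coins can be fixed without reducing it.

For part 1, suppose that $\log|P|\ge n^\delta$ for some $\delta>0$ and infinitely many $n$. Take $k=\lfloor n^{\delta/(8\kappa)}\rfloor$. For large such $n$, (2) holds, and the distinguisher succeeds with size polynomial in $k$. This contradicts Assumption 1.

For part 2, put $\sigma=\mu+\log t\ge\log n$ and $k=\lceil\sigma^{2/\gamma}\rceil$. For large $n$, the distinguisher would succeed with size $2^{O(\sigma)}<2^{k^\gamma}$. Hence (2) fails, which gives $\log|P|\le\sigma^{8\kappa/\gamma+3}$ for large $n$. □

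Combining Theorems 1, 4 and 5 gives the classification.

**Corollary 2.** Let $P\subseteq\Sigma^*$ be arbitrary, and let $\mathcal C$ be $\mathcal S[P]$ or $\mathcal S^*[P]$.

1. $\mathcal C$ is learnable to constant error with quasi-polynomially many statistical queries of inverse quasi-polynomial tolerance if and only if $|P_n|$ is quasi-polynomially bounded.
2. Under Assumption 2, the same condition is necessary for PAC learning $\mathcal C$ in quasi-polynomial time. It is sufficient when $P_n$ can be listed in time polynomial in $n+|P_n|$.

When the restriction is given by a grammar, we get an exact criterion for polynomial time.

**Corollary 3.** Let $P$ be context-free. Under Assumption 1, each of $\mathcal S[P]$ and $\mathcal S^*[P]$ is polynomial-time PAC learnable if and only if $|P_n|$ is polynomially bounded.

*Proof.* For a context-free language, either $|P_n|$ is polynomially bounded, or $|P_n|\ge2^{cn}$ for some $c>0$ and infinitely many $n$ [6]. In the second case, apply Theorem 5. In the first case, parsing decides in polynomial time whether a string is a prefix of a member of $P_n$. So $P_n$ can be listed in polynomial time by extending prefixes, and Theorem 1 applies. □

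Theorem 5 also shows at once that typical targets are hard, for every model of "typical" with enough randomness.

**Corollary 4.** Let a base of length at most $n$ be drawn from any distribution that gives each string probability at most $2^{-n^\delta}$, where $\delta>0$ is fixed. Under Assumption 1, a fixed polynomial-time PAC algorithm learns the drawn base with probability at most $2^{-(1-o(1))n^\delta}$. The example distribution on which it fails may depend on the base.

## 5 Conclusion

We have studied what can be gained by restricting the bases of subsequence languages over a fixed alphabet. The logarithm of the statistical query complexity of $\mathcal S[P_n]$ is polynomially related to $h=\log|P_n|$, up to factors of $\log n$, whatever the structure of $P$. Under Assumption 2 the same holds for running time, given a list of $P_n$. Figure 3 collects the bounds.

| Resource | Upper bound, given $P_n$ | Lower bound |
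|---|---|---|
| Statistical queries, $\log(q/\tau^2)+2$ | $O(h+1)$ | $\Omega\big((h/\log^2n)^{1/8}\big)$ |
| PAC learning time, $\log t$ | $O(h+\log n)$ | $h^{\Omega(1)}$, under Assumption 2 |
| Membership queries, $\mu$ | $O(h+\log n)$, without examples | $h^{\Omega(1)}-\log t$, even with examples, under Assumption 2 |

Figure 3: Bounds for learning $\mathcal S[P_n]$ to constant error, with examples of length at most $2dn^2$.

Three questions remain. We do not know whether the exponent $1/8$ can be raised to $1-o(1)$ for every $P$. The factor $d^2$ in Theorem 3 leaves open alphabets whose size is comparable to $n$. Finally, our results do not decide whether a random base is learnable when the example distribution is fixed before the base is drawn.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[2] D. Angluin, J. Aspnes, S. Eisenstat and A. Kontorovich. On the learnability of shuffle ideals. *Journal of Machine Learning Research* 14, 2013.

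[3] D. Angluin, D. Eisenstat, L. Kontorovich and L. Reyzin. Lower bounds on learning random structures with statistical queries. *Proc. ALT*, 2010.

[4] D. A. M. Barrington, C.-J. Lu, P. B. Miltersen and S. Skyum. Searching constant width mazes captures the $\mathrm{AC}^0$ hierarchy. *Proc. STACS*, 1998.

[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. STOC*, 1994.

[6] M. R. Bridson and R. H. Gilman. Context-free languages of sub-exponential growth. *Journal of Computer and System Sciences* 64, 2002.

[7] D. Chen. Learning shuffle ideals under restricted distributions. *Proc. NIPS*, 2014.

[8] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *Journal of the ACM* 33, 1986.

[9] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45, 1998.

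[10] S. Matsumoto and A. Shinohara. Learning subsequence languages. *Information Modelling and Knowledge Bases VIII*, 1997.

[11] S. M. Mousawi, P. San Pietro and S. Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.

[12] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM* 51, 2004.

[13] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[14] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences* 41, 1990.

[15] L. G. Valiant. A theory of the learnable. *Communications of the ACM* 27, 1984.
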